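# FROM TRACKING TO DESCENT: A SHORT CONVERGENCE PROOF FOR GEOMETRY-AWARE CONTINUATION IN BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Single-loop methods for nonconvex bilevel optimization (BLO) are usually analyzed by showing that their auxiliary variables track moving solutions. For the geometry-aware continuation framework GaCF, this approach takes fourteen lemmas and a Lyapunov function with four tuned weights to reach an $\mathcal O(1/K)$ stationarity rate. We prove the same theorem from two elementary lemmas and one descent inequality. The inner variable and the multiplier both ascend one explicit function, whose maximizer also attains the envelope being minimized. The envelope plus the optimality gap of this function therefore serves as a Lyapunov function. The proof uses no tracking recursion, no Lipschitz bound on the solution map or on the envelope gradient, and no estimate along the continuation path. It also shows that the inner problem needs to be strongly convex only at the end of that path.

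## 1 INTRODUCTION

Bilevel optimization models learning tasks, such as hyperparameter selection and data reweighting, in which one training problem constrains another. We consider

$$\min_{x\in\mathcal X,\;y\in\mathcal Y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\mathcal Y}g(x,y'),\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty, compact and convex, and $f,g$ are smooth but possibly nonconvex.

Anonymous (2026), called *the source* below, introduced GaCF for this problem. The method replaces lower-level optimality by a constraint on a Bregman-smoothed value gap and handles that constraint with an augmented Lagrangian. Each iteration takes one step in an inner variable $\theta$, in the primal variables $(x,y)$, and in a multiplier $\lambda$. The source's main result, its Theorem 1, bounds the best squared stationarity residual by $\mathcal O(1/K)$.

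Most of that proof concerns the distances from $\theta$ and $\lambda$ to their optimal values. It bounds the speed of these targets, derives a perturbed contraction for each distance, and balances both recursions against an inexact descent inequality. We ask *whether convergence can be proved without ever comparing the targets at two different iterates*.

### 1.1 MAIN CONTRIBUTIONS

We give such a proof. Apart from elementary calculus and convexity, it uses only Danskin's theorem, which identifies the gradient appearing in the statement.

- **One ascent function for both auxiliary variables.** The augmented Lagrangian can be flat in $\theta$, so its optimality gap does not control the inner error. We use instead the gap of $J=(1+\lambda)U-\omega\lambda^2/2$, where $U$ is the approximate constraint value. A single inequality measures how much each auxiliary update increases $J$.
- **Descent with one frozen maximizer.** Each iteration is analyzed using only the maximizer at the new primal point. The primal error is linear in the distance to this maximizer, and the auxiliary gain is quadratic in it. One use of Young's inequality combines them.
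- **The full theorem under a weaker hypothesis.** We recover the rate, the convergence of the residual and the stationarity of accumulation points for the unchanged algorithm. The curvature condition is imposed only at the final continuation parameters.

Table 1: What replaces each part of the source's proof.

| Ingredient | Source | This paper |
|---|---|---|
| Regularity along the continuation path | Lemmas 9–11 | Not needed |
| Lipschitz solution maps and envelope gradient | Lemmas 2, 9, 10, 14 | Not needed |
| Contraction and tracking recursions | Lemmas 4–6, 12 | One ascent inequality, used twice |
| Errors in the primal directions | Lemmas 7, 13 | Lipschitz continuity of an explicit gradient |
| Lyapunov function | Five terms, four tuned weights | Envelope plus one gap, no tuned weight |

### 1.2 RELATED WORK

**Tracking analyses.** GaCF builds on the Moreau-envelope methods of Gao et al. (2023), Liu et al. (2024) and Lu (2025). The source's proof is the only earlier proof of its theorem that we know. It follows the tracking approach used for gradient descent–ascent by Lin et al. (2020) and Boţ & Böhm (2023), and developed abstractly by Dizon & Valkonen (2024). Tapia-Riera et al. (2026) recently shortened this approach for Euclidean nonconvex–strongly-concave problems. Their proof still needs a Lipschitz solution map, a smooth value function and an unrolled error recursion. Ours needs none of the three.

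**Descent analyses.** The closest idea to ours is the potential "value function plus inner optimality gap" of Yang et al. (2020; 2022). They use it for unconstrained Euclidean descent–ascent, together with smoothness of the value function. Lee et al. (2026) develop such potentials for minimax and bilevel gradient flows. Ma et al. (2026) use a different merit function for unconstrained, three times differentiable problems, and Cohen & Teboulle (2025) give a unified analysis of proximal schemes under strong concavity. These results do not apply directly to GaCF, whose steps are constrained and non-Euclidean and whose saddle function need not be concave in $(\theta,\lambda)$.

Our other tools are also known. Testing a proximal step along the segment to the optimum is an argument of Nesterov (2013), which we combine with the descent lemma of Bauschke et al. (2017). Freezing a maximizer is the usual step in proofs of Danskin's theorem. The distance to the maximizer at the *new* point appears in Tapia-Riera et al. (2026, Lemma 4.2), where it is then bounded by a recursion. Pairing sufficient decrease with a residual bound follows Attouch et al. (2013). What we add is the function $J$ and the way these tools are combined to remove the tracking analysis.

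## 2 THE CONTINUATION REFORMULATION AND ITS ALGORITHM

This section restates the source's construction in compact notation. Write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\psi,\phi$ be mirror potentials on $\mathcal X,\mathcal Y$, and let $D_h(v,u)=h(v)-h(u)-\langle\nabla h(u),v-u\rangle$.

### 2.1 PROBLEM REFORMULATION

Fix $\varepsilon_{\rm rel},\rho,\omega,\Lambda>0$. For $t\in[0,1]$ and $\gamma>0$, set $g_t(x,y)=tg(x,y)+(1-t)\phi(y)$ and

$$U_{t,\gamma}(z,\theta):=g_t(x,y)-g_t(x,\theta)-\frac{1}{2\gamma}D_\phi(\theta,y)-\varepsilon_{\rm rel}.\tag{2}$$

The relaxed lower-level constraint is $\max_{\theta\in\mathcal Y}U_{t,\gamma}(z,\theta)\le0$. The source writes $\tilde V^t_\gamma$ for $U_{t,\gamma}$ and $\hat V^t_\gamma$ for this maximum. The augmented Lagrangian, evaluated at the approximate constraint value, is

$$F_{t,\gamma}(z,\theta,\lambda):=f(z)+P\big(U_{t,\gamma}(z,\theta),\lambda\big),\qquad P(v,\lambda):=\frac{[\lambda+\rho v]_+^2-\lambda^2}{2\rho}-\frac\omega2\lambda^2.\tag{3}$$

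### 2.2 SINGLE-LOOP ALGORITHM

Given $\Delta t,\Delta\gamma>0$ and $\gamma_0\ge\underline\gamma>0$, the continuation schedule is

$$t_k=\min\{1,k\Delta t\},\qquad\gamma_k=\max\{\underline\gamma,\gamma_0-k\Delta\gamma\}.$$

Write $U_k,F_k$ for (2) and (3) at $(t_k,\gamma_k)$, and $\Pi$ for the projection onto $[0,\Lambda]$. Starting from $(z_0,\theta_0,\lambda_0)\in\mathcal Z\times\mathcal Y\times[0,\Lambda]$, GaCF computes

$$\theta_{k+1}=\arg\max_{\theta\in\mathcal Y}\Big\{\langle\nabla_\theta U_k(z_k,\theta_k),\theta\rangle-\tfrac1\eta D_\phi(\theta,\theta_k)\Big\},\tag{4}$$

$$x_{k+1}=\arg\min_{x\in\mathcal X}\Big\{\langle\nabla_xF_k(x_k,y_k,\theta_{k+1},\lambda_k),x\rangle+\tfrac1\alpha D_\psi(x,x_k)\Big\},\tag{5}$$

$$y_{k+1}=\arg\min_{y\in\mathcal Y}\Big\{\langle\nabla_yF_k(x_{k+1},y_k,\theta_{k+1},\lambda_k),y\rangle+\tfrac1\beta D_\phi(y,y_k)\Big\},\tag{6}$$

$$\lambda_{k+1}=\Pi\big((1-\rho\omega)\lambda_k+\rho\,U_k(z_{k+1},\theta_{k+1})\big).\tag{7}$$

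These are the updates (10)–(15) of the source.

## 3 CONVERGENCE ANALYSIS

We keep the source's two assumptions.

**Assumption 1.** *On an open set containing $\mathcal Z$, both $f$ and $g$ have locally Lipschitz gradients. There is $\rho_g\ge0$ such that $g(x,\cdot)+\frac{\rho_g}2\|\cdot\|^2$ is convex on $\mathcal Y$ for each $x\in\mathcal X$.*

**Assumption 2.** *The potential $\psi$ is $\mu_\psi$-strongly convex on $\mathcal X$ and $\phi$ is $\mu_\phi$-strongly convex on $\mathcal Y$, with $\mu_\psi,\mu_\phi>0$. Local Lipschitz continuity holds for $\nabla\psi$ near $\mathcal X$, for $\nabla\phi$ near $\mathcal Y$, and for $\nabla D_\phi$ near $\mathcal Y\times\mathcal Y$.*

In particular, each of (4)–(6) has a unique solution for every $k$. From now on, $U$ and $F$ without subscripts refer to the final parameters $(1,\underline\gamma)$. The source's constraint function, envelope and optimal multiplier are

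$$V(z):=\max_{\theta\in\mathcal Y}U(z,\theta),\qquad\Phi(z):=f(z)+\max_{0\le\lambda\le\Lambda}P(V(z),\lambda),\qquad\lambda^*(z):=\Pi\big(V(z)/\omega\big).$$

With $\mathcal N_{\mathcal Z}$ the normal cone, its residual is

$$\mathcal R_\omega(z,\lambda):=\operatorname{dist}^2\big(-\nabla\Phi(z),\mathcal N_{\mathcal Z}(z)\big)+|\lambda-\lambda^*(z)|^2.$$

Let $L_g$ be a Lipschitz constant of $\nabla_yg(x,\cdot)$ on $\mathcal Y$, uniform in $x\in\mathcal X$, and put

$$\sigma:=\frac{\mu_\phi}{2\underline\gamma}-\rho_g,\qquad\eta_0:=\Big(\frac1{2\underline\gamma}+\frac{L_g}{\mu_\phi}\Big)^{-1}.$$

**Theorem 1 (Rate and Stationarity of GaCF).** *Let Assumptions 1 and 2 hold, with $0<\rho\omega<1$ and $\sigma>0$. For each $\eta\in(0,\eta_0]$ there is $M>0$ such that, whenever $0<\alpha\le\mu_\psi/M$ and $0<\beta\le\mu_\phi/M$, the iterates (4)–(7) satisfy*

$$\sum_{k=1}^\infty\mathcal R_\omega(z_k,\lambda_k)\le C_\omega\tag{8}$$

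*for a finite constant $C_\omega>0$. In particular, $\mathcal R_\omega(z_k,\lambda_k)\to0$ and*

$$\min_{1\le k\le K+1}\mathcal R_\omega(z_k,\lambda_k)\le\frac{C_\omega}{K+1}\qquad\text{for all }K\ge0.\tag{9}$$

*Each accumulation point $z_\infty$ of $(z_k)$ satisfies $0\in\nabla\Phi(z_\infty)+\mathcal N_{\mathcal Z}(z_\infty)$.*

Appendix A gives the proof and an explicit $M$. The statement contains the source's Theorem 1. The source assumes $(1-t_k+\frac1{2\gamma_k})\mu_\phi-t_k\rho_g>0$ for all $k$, and $\sigma>0$ is this condition for large $k$ only. Our range for $\eta$ includes the range in the source's Lemma 5. As in its condition (9-9), the thresholds for $\alpha$ and $\beta$ are chosen after $\eta$, and the ratio $\alpha/\beta$ is free. We make no claim to improve the numerical values of these thresholds or of $C_\omega$.

## 4 CONCLUSION

Once continuation has ended, GaCF decreases the sum of its envelope and one optimality gap. This fact yields the convergence theorem directly, without any bound on how fast the inner solution or the optimal multiplier moves.

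## A TECHNICAL APPENDIX

Appendices A.2 and A.3 contain the two lemmas, A.4 proves the descent inequality, and A.5 deduces Theorem 1. The hypotheses of that theorem are in force throughout.

### A.1 NOTATION

Collect the auxiliary variables as $w=(\theta,\lambda)\in\mathcal W:=\mathcal Y\times[0,\Lambda]$, and define

$$J(z,w):=(1+\lambda)U(z,\theta)-\frac\omega2\lambda^2,\qquad\Psi(z,w):=\Phi(z)+\max_{\mathcal W}J(z,\cdot)-J(z,w).\tag{1-1}$$

The maps $U$, $\nabla\psi$, $\nabla\phi$,

$$\nabla_zF=\nabla f+[\lambda+\rho U]_+\nabla_zU\qquad\text{and}\qquad\nabla_zJ=(1+\lambda)\nabla_zU$$

are locally Lipschitz, hence Lipschitz on their compact domains. Let $L\ge\mu_\phi$ be a common Lipschitz constant, in all arguments jointly. It does not depend on the step sizes. Set

$$\kappa:=1+\frac L\omega,\qquad c:=\frac14\min\Big\{\frac{\eta\sigma^2}L,\ \rho\omega^2\Big\},\qquad M:=2L+c+\frac{L^2\kappa^2}c.\tag{1-2}$$

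### A.2 A COMMON MAXIMIZER

We use Danskin's theorem in the following form (Danskin, 1967; Bonnans & Shapiro, 2000, Theorem 4.13). *Let $O$ be open and $S$ compact, and let $G$ and $\nabla_zG$ be continuous on $O\times S$. If $G(z,\cdot)$ has a unique maximizer $u$ at a point $z\in O$, then $\max_SG$ is differentiable at $z$, with gradient $\nabla_zG(z,u)$.*

Up to an affine function, $U(z,\cdot)$ equals $-g(x,\cdot)-\phi/(2\underline\gamma)$. For $z\in\mathcal Z$ it is therefore $\sigma$-strongly concave on $\mathcal Y$ and has a unique maximizer $\theta^*(z)$. Put $w^*(z):=(\theta^*(z),\lambda^*(z))$.

**Lemma 1 (Common Maximizer).** *For $z\in\mathcal Z$, the point $w^*(z)$ maximizes both $F(z,\cdot)$ and $J(z,\cdot)$ over $\mathcal W$. Moreover,*

$$\Phi(z)=F(z,w^*(z)),\qquad\nabla\Phi(z)=\nabla_zF(z,w^*(z)),$$

*and $\nabla\Phi$ is continuous on $\mathcal Z$.*

*Proof.* Both $F$ and $J$ are nondecreasing in the value of $U$, so $\theta^*(z)$ is optimal for every $\lambda$. With $v=V(z)$, it remains to maximize $\lambda v-\omega\lambda^2/2$ and $P(v,\lambda)$ over $[0,\Lambda]$. The first has maximizer $\Pi(v/\omega)$. For the second,

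$$\partial_\lambda P(v,\lambda)=\max\{v,-\lambda/\rho\}-\omega\lambda.$$

This equals $v-\omega\lambda$ if $v\ge0$, and is negative for $\lambda>0$ if $v<0$. So the unique maximizer is again $\Pi(v/\omega)$.

Danskin's theorem, applied to $V$ and to $v\mapsto\max_\lambda P(v,\lambda)$, now gives the gradient formula by the chain rule. Finally, $w^*$ has a closed graph and takes values in a compact set. Hence it is continuous, and so is $\nabla\Phi$. □

### A.3 ONE-STEP MIRROR ASCENT

**Lemma 2 (Gain of a Mirror Step).** *Let $q,h$ be differentiable near a compact convex set $\mathcal C$. On $\mathcal C$, suppose that $q$ is $\nu$-strongly concave with maximizer $\bar u$, that $\nabla h$ is $\ell$-Lipschitz, and that $q+h/a$ is convex, where $0<a\le\ell/\nu$. If $u\in\mathcal C$ and $u^+$ maximizes*

$$G(v):=\langle\nabla q(u),v-u\rangle-\tfrac1aD_h(v,u)$$

*over $\mathcal C$, then*

$$q(u^+)-q(u)\ge\frac{a\nu^2}{2\ell}\|u-\bar u\|^2.$$

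*Proof.* Convexity of $q+h/a$ gives $q(u^+)-q(u)\ge G(u^+)$. Strong concavity and optimality of $\bar u$ give $\langle\nabla q(u),\bar u-u\rangle\ge\nu\|\bar u-u\|^2$. With $\tau=a\nu/\ell\in(0,1]$, it follows that

$$G(u^+)\ge G\big(u+\tau(\bar u-u)\big)\ge\Big(\tau\nu-\frac{\ell\tau^2}{2a}\Big)\|\bar u-u\|^2=\frac{a\nu^2}{2\ell}\|\bar u-u\|^2.\qquad\square$$

### A.4 LYAPUNOV DESCENT

Choose $N$ such that $(t_k,\gamma_k)=(1,\underline\gamma)$ for all $k\ge N$. Set $w_k:=(\theta_{k+1},\lambda_k)$. With this shift of index, the algorithm alternates between two blocks: it moves $z$ with $w$ fixed, and then moves $w$ with $z$ fixed.

**Proposition 1 (Descent Controls the Residual).** *There is $B>0$ such that, for all $k\ge N$,*

$$\mathcal R_\omega(z_{k+1},\lambda_{k+1})\le B\big[\Psi(z_k,w_k)-\Psi(z_{k+1},w_{k+1})\big].\tag{4-1}$$

*Proof.* Write $z=(x,y)$ and $w=(\theta,\lambda)$ for $z_k$ and $w_k$, and mark their successors by $+$. Define

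$$\bar w=(\bar\theta,\bar\lambda):=w^*(z^+),\qquad\hat\lambda:=\Pi\big(U(z^+,\theta)/\omega\big),$$

$$s:=\|z^+-z\|,\qquad e:=\|w-(\bar\theta,\hat\lambda)\|.$$

Since $\bar\lambda=\Pi(U(z^+,\bar\theta)/\omega)$, we have $|\hat\lambda-\bar\lambda|\le Le/\omega$. By (7), $\lambda^+$ is the projection of a convex combination of $\lambda$ and $U(z^+,\theta)/\omega$, so it lies between $\lambda$ and $\hat\lambda$. The triangle inequality therefore gives

$$\|w-\bar w\|\le\kappa e,\qquad|\lambda^+-\bar\lambda|\le\kappa e.\tag{4-2}$$

*Step 1: The auxiliary move.* Let $p(l):=l\,U(z^+,\theta)-\omega l^2/2$. Its maximizer on $[0,\Lambda]$ is $\hat\lambda$, and $\lambda^+=\Pi(\lambda+\rho p'(\lambda))$. Lemma 2 covers both auxiliary updates:

- For $\theta$, take $(q,h,a,\nu,\ell)=(U(z^+,\cdot),\phi,\eta,\sigma,L)$. Up to an affine function, $q+h/a$ is $(\frac1\eta-\frac1{2\underline\gamma})\phi-g(x^+,\cdot)$, which is convex because $\eta\le\eta_0$. Also $\eta\sigma\le2\underline\gamma\sigma\le\mu_\phi\le L$.
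- For $\lambda$, take $(q,h,a,\nu,\ell)=(p,\frac12|\cdot|^2,\rho,\omega,1)$. Both conditions on $a$ reduce to $\rho\omega\le1$.

Since $1+\lambda^+\ge1$, we obtain

$$\begin{aligned}\Psi(z^+,w)-\Psi(z^+,w^+)&=(1+\lambda^+)\big[U(z^+,\theta^+)-U(z^+,\theta)\big]+p(\lambda^+)-p(\lambda)\\&\ge\frac{\eta\sigma^2}{2L}\|\theta-\bar\theta\|^2+\frac{\rho\omega^2}2|\lambda-\hat\lambda|^2\ \ge\ 2ce^2.\end{aligned}\tag{4-3}$$

*Step 2: The primal move.* Put

$$d:=\big(\nabla_xF(x,y,w),\ \nabla_yF(x^+,y,w)\big),\qquad b:=\Big(\frac{\nabla\psi(x^+)-\nabla\psi(x)}\alpha,\ \frac{\nabla\phi(y^+)-\nabla\phi(y)}\beta\Big).$$

The optimality conditions of (5) and (6) say that $-d-b\in\mathcal N_{\mathcal Z}(z^+)$. Testing this at $z$ and using strong convexity of the potentials gives

$$\langle d,z^+-z\rangle\le-\langle b,z^+-z\rangle\le-Ms^2.\tag{4-4}$$

Every point $\xi$ of the segment $[z,z^+]$ is within distance $s$ of both $(x,y)$ and $(x^+,y)$. Hence, by (4-2),

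$$\|\nabla_zF(\xi,\bar w)-d\|\le2Ls+L\kappa e.\tag{4-5}$$

Now freeze the maximizer by setting

$$Q:=F(\cdot,\bar w)+J(\cdot,\bar w)-J(\cdot,w).$$

By Lemma 1, $Q\le\Psi(\cdot,w)$ on $\mathcal Z$, with equality at $z^+$. By (4-2) and (4-5), $\|\nabla Q-d\|\le2Ls+2L\kappa e$ on $[z,z^+]$. The mean value theorem and (4-4) yield

$$\Psi(z^+,w)-\Psi(z,w)\le Q(z^+)-Q(z)\le-(M-2L)s^2+2L\kappa es\le-cs^2+ce^2.$$

The last step uses $2L\kappa es\le ce^2+L^2\kappa^2s^2/c$ and the definition of $M$. Together with (4-3), this gives

$$\Psi(z,w)-\Psi(z^+,w^+)\ge c\,(s^2+e^2).\tag{4-6}$$

*Step 3: The residual.* We have $-d-b\in\mathcal N_{\mathcal Z}(z^+)$ and, by Lemma 1, $\nabla\Phi(z^+)=\nabla_zF(z^+,\bar w)$. Using (4-2), and (4-5) at $\xi=z^+$,

$$\begin{aligned}\sqrt{\mathcal R_\omega(z^+,\lambda^+)}&\le\|\nabla\Phi(z^+)-d\|+\|b\|+|\lambda^+-\bar\lambda|\\&\le\Big(2L+\frac L{\min\{\alpha,\beta\}}\Big)s+(L+1)\kappa e.\end{aligned}$$

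Thus $\mathcal R_\omega(z^+,\lambda^+)$ is at most a fixed multiple of $s^2+e^2$, and (4-6) proves (4-1). □

### A.5 CONVERGENCE RATE AND STATIONARITY

*Proof of Theorem 1.* Sum (4-1) over $k\ge N$. Since $\Psi\ge\min_{\mathcal Z}\Phi$,

$$\sum_{k=1}^\infty\mathcal R_\omega(z_k,\lambda_k)\le\sum_{k=1}^N\mathcal R_\omega(z_k,\lambda_k)+B\Big[\Psi(z_N,w_N)-\min_{\mathcal Z}\Phi\Big].$$

Each of the first $N$ residuals is at most $\max_{\mathcal Z}\|\nabla\Phi\|^2+\Lambda^2$, and $\Psi$ is bounded on $\mathcal Z\times\mathcal W$. This proves (8), with a constant that does not depend on the initial point. The limit $\mathcal R_\omega(z_k,\lambda_k)\to0$ and the rate (9) follow at once.

For every $z'\in\mathcal Z$, the definition of the normal cone gives

$$\langle\nabla\Phi(z_k),z'-z_k\rangle\ge-\sqrt{\mathcal R_\omega(z_k,\lambda_k)}\;\|z'-z_k\|.$$

Pass to the limit along a subsequence converging to $z_\infty$. Continuity of $\nabla\Phi$ yields $\langle\nabla\Phi(z_\infty),z'-z_\infty\rangle\ge0$ for all $z'\in\mathcal Z$, that is, $-\nabla\Phi(z_\infty)\in\mathcal N_{\mathcal Z}(z_\infty)$. □

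**Remark 1 (Negative entropy).** Negative entropy on a simplex falls outside Assumption 2. The source treats it separately, in its Proposition 3, by assuming that the corresponding iterates stay in a compact subset of the relative interior. The same localization works here.

Take a compact convex set $\mathcal Z'\subset\mathcal Z$ that contains all $z_k$ and whose entropic blocks lie in the relative interior. Lemma 1 holds on $\mathcal Z'$, because $U$ and $\nabla_zU$ remain continuous up to the boundary in $\theta$. If $\phi$ is the entropy, its infinite slope at the boundary forces $\theta^*(z)\in\operatorname{ri}\mathcal Y$. The compact set $\theta^*(\mathcal Z')$ and all $\theta_k$ then lie in a compact convex set $\mathcal Y'\subset\operatorname{ri}\mathcal Y$. Otherwise take $\mathcal Y'=\mathcal Y$. Choose $L$ on $\mathcal Z'\times\mathcal Y'\times[0,\Lambda]$, and apply Lemma 2 to the $\theta$-update with $\mathcal C=\mathcal Y'$. The rest of the proof is unchanged.
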